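# Second Order Calibration Against an Adversary: Calibrated Posteriors for Parameters That Are Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction systems often need a posterior for a parameter $\theta_i$, such as a click through rate, that is never observed. Second order calibration builds one from a black box score and a noisy response, but its theory covers only posterior moments and assumes a common prior within each bin. Posterior quantiles can be learned only at a logarithmic rate.

We show that whole posteriors can nevertheless be calibrated at almost the parametric rate, with no prior. Let an adaptive adversary choose $\theta_1,\dots,\theta_n\in[0,1]$, each seen through one Poisson or normal response with known exposure at least 1. Fix finitely many overlapping slices, which may depend on the response, and finitely many rival methods. For any $\gamma>0$, we give a randomized online method whose credible intervals cover the right number of parameters, up to $O(n^{1/2+\gamma})$, at every level and on every slice. Its average regret to every rival, in the continuous ranked probability score, is $O(\log\log n/\log n)$. We also find the order of the tradeoff between these goals. If coverage may be off by $a\sqrt n$, with $a$ between a large constant and $n^{1/4}$, the minimax average regret has order $\log\log a/\log a$. For any fixed noise family that is continuous in total variation, both average errors can be made to vanish if and only if mixtures are identifiable.

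## 1. Introduction

Consider a stream of items, each with an unknown parameter $\theta_i$. A machine learning system gives each item a score $t_i$, and then we see a noisy response $y_i$. In sponsored search, $\theta_i$ is the click through rate of an ad that was shown $N_i$ times, and $y_i\sim\mathrm{Poisson}(N_i\theta_i)$ counts its clicks. We would like to report a posterior distribution function $Q_i$ for each $\theta_i$.

Muralidharan and Najmi (2015) proposed *second order calibration* for this task. They bin the items by score, fit a prior in each bin by empirical Bayes, and prove that a good fit to the distribution of $y$ gives good posterior moments. They point out that some features of the posterior cannot be recovered, and that the results can be wrong on slices of the data. Their own data also strain the model, because scores depend on earlier clicks and exposures may be associated with click rates.

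This leaves open whether the posteriors can be made to mean what they say. Do 90% intervals contain 90% of the $\theta_i$? More generally, is the histogram of
$$p_i=Q_i(\theta_i)$$
flat? We can never draw this histogram, since we never see a $\theta_i$. Even with independent draws from one prior, estimating the fraction of parameters below a given point is a severely ill-posed deconvolution problem.

We show that the histogram can be made flat anyway. For bounded parameters with Poisson or normal noise, this can be done at nearly the $n^{-1/2}$ rate, while keeping the best possible order of worst-case regret. The idea is to randomize each posterior slightly, so that its chance of covering $\theta$ is essentially a polynomial in $\theta$. Polynomials have unbiased estimates. The method can therefore audit its own coverage from the responses and correct itself.

The result has three main uses.

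*Coverage Without a Prior.* The parameters can drift, depend on the exposures, and react to earlier output. The scoring system can be retrained after every item.

*Coverage on Slices and After Selection.* The guarantee holds at once on many overlapping slices, such as countries, advertisers and days. A slice can depend on the response, so intervals stay calibrated on the ads that were picked because they did well.

*Safe Post-Processing.* On each slice, the posteriors are nearly as accurate as those of any method on a given list. So we can repair the calibration of an existing system at a vanishing cost in average accuracy.

*Worries and Limitations.* We need a known noise family and a known bounded range for $\theta$. The slices and rivals must be listed in advance. The method is randomized, and slices may not look at its last random draw; Theorem 4 removes the randomization for normal noise and slices defined by covariates. Accuracy improves only logarithmically, which Theorem 2 shows is unavoidable. Our constants are large and we report no experiments: the results say what is possible, and we do not claim the method is practical as it stands.

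Section 2 reviews earlier work. Section 3 describes the method and Section 4 states the theorems. The proofs are in Appendix A.

## 2. Related work

### 2.1 Calibration

Foster and Vohra (1998) showed that randomized forecasts can be calibrated against an adversary, and Hart (2022) gives a minimax proof. Hébert-Johnson et al. (2018) introduced calibration on overlapping groups, and Gupta et al. (2022) obtained it online for means, moments and intervals. Lee et al. (2022) and Deshpande et al. (2025) combine calibration with low regret. Our outer loop, which plays a minimax strategy against exponentially weighted tests, is that of Lee et al. All of these methods see the quantity being forecast after each round. The goal of being sharp subject to a flat histogram is from Gneiting et al. (2007).

Futami and Ishida (2026) study multicalibration with weakly observed class labels, correcting the calibration moments for the label noise. In our problem the coverage indicator has no unbiased estimate to correct with. Ahdritz et al. (2025) and Ciosek et al. (2026) calibrate uncertainty about class probabilities using several labels per item. Ciosek et al. perturb the score to make the calibration functions analytic, which is similar in spirit to our randomization.

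### 2.2 Empirical Bayes

Morris (1983) studied empirical Bayes intervals under a normal prior. Armstrong et al. (2022) drop that assumption and get asymptotic average coverage that can be conservative. Zheng et al. (2026) build valid regions for latent parameters by conformal methods.

Two recent papers aim at the true posterior. Xie (2026) shows that posterior quantiles have a logarithmic minimax rate over Sobolev priors, and obtains logarithmic rates for coverage errors. Kim and Sen (2026) get polynomial coverage rates when the prior is itself a Gaussian mixture. Both assume independent draws from a prior. We do not estimate quantiles faster than logarithmically. We arrange for their errors to cancel within each slice.

Our unbiased estimates come from the identity of Robbins (1956), whose higher moment form is in the appendix of Muralidharan and Najmi. Committing to a rule for every possible response, and then estimating that rule's loss from the actual response, is a device from sequential compound decision theory and universal filtering (Samuel, 1965; Weissman et al., 2007). Our lower bounds use moment matching, as in Wu and Yang (2020).

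### 2.3 Why not plug in a fitted prior?

Suppose every $\theta_i$ equals $1/2$ and the fitted prior is a point mass at $1/2+1/n$. No check on $n$ responses can detect the difference, and all posterior moments are nearly right. Yet every $p_i$ is zero. A good marginal fit does not give coverage, so coverage has to be built in.

## 3. The Proposed Method

We first describe the problem formally. In round $i=1,\dots,n$:

1. Nature, knowing everything about earlier rounds, picks $\theta_i\in[0,1]$ and covariates $x_i$. These include an exposure $N_i\ge1$, and may include $t_i$ and any record of the past.
2. A fresh response $y_i$ is drawn from $f_{\theta_i}$. Here $f_\theta$ is $\mathrm{Poisson}(N_i\theta)$ in every round, or $\mathcal N(N_i\theta,N_i)$ in every round. In the normal case, $y_i/N_i$ is $\theta_i$ plus noise of variance $1/N_i$.
3. We see $(x_i,y_i)$ and report a posterior $Q_i$.

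A *posterior* is a nondecreasing function $Q:[0,1]\to[0,1]$. We read it as a distribution function, with masses $Q(0)$ and $1-Q(1)$ placed just outside the two ends. We measure its accuracy by the continuous ranked probability score
$$S(Q,\theta)=\int_0^1\big(Q(z)-1\{\theta\le z\}\big)^2\,dz .$$
This lies in $[0,1]$ and is 1-Lipschitz in $\theta$. If $\theta$ has distribution function $\Pi$, then
$$\mathrm E\,S(Q,\theta)=\mathrm E\,S(\Pi,\theta)+\|Q-\Pi\|_2^2. \tag{1}$$

We are given a finite set $\mathcal H$ of *rivals*. A rival is a measurable rule that maps $(x,y)$ to a posterior $H(x,y)$. We are also given a finite nonempty set $\mathcal A$ of *slices*. A slice is a measurable set of triples $(x,y,c)$, where $c$ is the profile from which our posterior is drawn (Step 1). For example, a slice can collect the items whose intervals have small expected length. We write $i\in A$ if item $i$ falls in slice $A$, and $n_A$ for the number of such items.

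The method has one tuning parameter, an integer $D\ge2$. Put $u_j=j/D$, $d=57D$ and $\sigma=D^{-2}$. Throughout, $C$ denotes an absolute constant that can change from line to line.

### 3.1 In a Nutshell

1. Use only randomized posteriors whose coverage is essentially polynomial in $\theta$.
2. Write each coverage or accuracy requirement as a test, and give each test a weight.
3. For every possible response, choose a posterior that passes the weighted average of the tests, whatever $\theta$ is.
4. Estimate the outcome of each test from the actual response.
5. Move weight toward the tests that are being failed.

### 3.2 Step 1: Randomizing the posterior

For Poisson noise, let $r\equiv1$. For normal noise, let $V$ be the sum of $d+2$ independent uniform variables on $[-\sigma/(d+2),\sigma/(d+2)]$, let $\beta$ be its density, and let $r(\theta)=\mathrm E\,e^{\theta V-\sigma}$. This factor will let slices depend on a continuous response with no smoothness. In both cases, on $[0,1]$,
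$$\tfrac12\le1-2\sigma\le r\le1,\qquad |r'|\le\sigma r. \tag{2}$$

A *profile* is a list $c=(c_0,\dots,c_D)$ of functions on $[0,1]$, with $c_0\equiv0$ and $c_D\equiv1$, such that

- each $c_j$ is nonincreasing,
- $c_j-c_{j-1}\ge D^{-2}$, and
- $(c_j-u_j)/r$ is a polynomial of degree at most $d$.

The profiles form a compact convex set. It contains the *flat* profile $c_j\equiv u_j$.

Let $c(u\mid z)$ be the piecewise linear function of $u$ that equals $c_j(z)$ at $u_j$. To draw a posterior from $c$, draw one uniform variable $U$ and define $Q(z)$ by
$$c\big(Q(z)\mid z\big)=U .$$
Since $c(u\mid z)$ is strictly increasing in $u$ and nonincreasing in $z$, this $Q$ is continuous and nondecreasing. For each fixed $\theta$,
$$\mathrm P\big(Q(\theta)\le u\big)=c(u\mid\theta). \tag{3}$$
So the profile records the coverage at every level and every parameter value. We write $S(c,\theta)$ for the mean of $S(Q,\theta)$ over $U$.

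### 3.3 Step 2: Writing down the tests

Let $\zeta$ have Jackson's density on $[-2,2]$, proportional to $\{\sin(m\arcsin(v/2))/v\}^4$ with $m=14D+1$. Its distribution function $J$ is a polynomial of degree at most $d$ on $[-2,2]$, and $\mathrm E|\zeta|\le1/D$ (Appendix A.1).

For a profile $c$ and a posterior $H$, let $\phi(\theta)=S(c,\theta)-S(H,\theta)$. Extend $\phi$ by constants on both sides of $[0,1]$, and smooth it:
$$\tilde\phi(\theta)=\mathrm E\,\phi(\theta+\zeta)=\phi(0)+\int_0^1\phi'(z)\{1-J(z-\theta)\}\,dz .$$
On $[0,1]$ this is a polynomial of degree at most $d$. Since $\phi$ is 2-Lipschitz and bounded by 1,
$$|r\tilde\phi-\phi|\le3/D. \tag{4}$$

Add to the rivals all *staircases*, the fixed posteriors that are constant between consecutive $u_j$ and take values in $\{u_0,\dots,u_D\}$. There are at most $4^D$ of them. For each slice $A$, level $j$, sign, and rival $H$, form the tests
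$$\pm1_A(x,y,c)\,\{c_j(\theta)-u_j\}\qquad\text{and}\qquad 1_A(x,y,c)\,r(\theta)\{\tilde\phi(\theta)-C_1/D\}.$$
In the second, $\tilde\phi$ compares $c$ with $H(x,y)$, and $C_1$ is an absolute constant fixed in Lemma 2.

Call $y$ an *outlier* if $|y|>D^2N$. For outliers we use the flat profile and set every test to zero. Number the tests $T_k(x,y,c,\theta)$, $k=1,\dots,K$. Each is $r(\theta)$ times a polynomial in $\theta$ that has degree at most $d$ and is bounded by $C$ on $[0,1]$.

### 3.4 Step 3: Choosing a profile

Fix a finite $1/n$-net of the profiles in the supremum norm. At the start of round $i$ we hold weights $\pi_{ik}\ge0$ that sum to one. For every non-outlier $y$, choose a distribution $\mu_{i,y}$ on the net such that
$$\max_{\theta\in[0,1]}\sum_k\pi_{ik}\bar T_{ik}(\theta,y)\le\frac2n,\qquad\text{where }\ \bar T_{ik}(\theta,y)=\mathrm E_{c\sim\mu_{i,y}}T_k(x_i,y,c,\theta). \tag{5}$$
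Lemma 2 shows this is possible. We then draw a profile from $\mu_{i,y_i}$, and draw $Q_i$ from that profile.

If no slice looks at the profile, the tests are affine in $c$. The net can then be dropped, and (5) is a convex problem in $O(D^2)$ variables.

### 3.5 Step 4: Estimating the tests

The response has already been used to choose $Q_i$, so we cannot treat it as a fresh check on $Q_i$. We estimate instead how the whole rule $y\mapsto\mu_{i,y}$ performs. Write
$$\bar T_{ik}(\theta,y)=r(\theta)\sum_{l=0}^d h_l(y)\theta^l,$$
with $h_l(y)=0$ for outliers and impossible values of $y$. For Poisson noise, let
$$w_{ik}(y)=\sum_{l=0}^d h_l(y-l)\,\frac{y(y-1)\cdots(y-l+1)}{N_i^{\,l}}. \tag{6}$$
This asks what we would have reported with up to $d$ fewer clicks. For normal noise, let
$$w_{ik}(y)=e^{-\sigma}\sum_{l=0}^d(-1)^l\int\beta^{(l)}(v)\,h_l(y-v)\,\frac{f_0(y-v)}{f_0(y)}\,dv. \tag{7}$$
Lemma 3 shows that $w_{ik}$ is unbiased for $\mathrm E_\theta\bar T_{ik}(\theta,y)$ and is bounded by $M=D^{CD}$.

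### 3.6 Step 5: Updating the weights

We use exponential weights:
$$\pi_{ik}\propto\exp\Big(\lambda\sum_{i'<i}w_{i'k}(y_{i'})\Big),\qquad\lambda=\frac1M\sqrt{\frac{2\log K}{n}} .$$

## 4. Theoretical Support

Our main result says that the method is calibrated and accurate on every slice. For $\delta\in(0,1)$, put $L=\log\{2|\mathcal A|(1+|\mathcal H|)/\delta\}$.

**Theorem 1.** *In the setting of Section 3, with Poisson or normal noise, let $\Delta=D^{CD}\sqrt{nL}$. For every strategy of Nature, with probability at least $1-\delta$, every slice $A\in\mathcal A$ satisfies*
$$\sup_{u\in[0,1]}\Big|\sum_{i\in A}\big(1\{Q_i(\theta_i)\le u\}-u\big)\Big|\le\Delta \tag{8}$$
*and*
$$\sum_{i\in A}\big\{S(Q_i,\theta_i)-S(H(x_i,y_i),\theta_i)\big\}\le\frac{Cn_A}{D}+o_A+\Delta. \tag{9}$$
*Inequality (9) holds simultaneously for all $H\in\mathcal H$ and all fixed posteriors $H$. Here $o_A$ counts the outliers in $A$, and each item is an outlier with probability at most $7e^{-D^2}$.*

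We call the left side of (9) the *regret*. To read the bounds, fix $\gamma\in(0,1/2)$ and take the largest $D$ with $D^{CD}\le n^\gamma$. Then $D$ has order $\log n/\log\log n$, and with probability tending to one there are no outliers. Coverage counts are off by $O(n^{1/2+\gamma}\sqrt L)$. The regret is at most that amount plus $O(n_A\log\log n/\log n)$.

The theorem also compares us with an ideal form of second order calibration. Let $\mathcal A$ include $B$ cells that partition the items by $t$, $N$ and $y$. Consider an oracle that reports, in each cell, the empirical distribution of the true $\theta_i$ in that cell. Summing (9) over the cells, our total score exceeds the oracle's by at most $Cn/D+B\Delta$ plus the number of outliers.

If no slice or rival looks at $y$, we can use the same $\mu_{i,y}$ for all non-outliers. The posterior can then be issued before the response arrives, as an explore-exploit system would need. This adds at most $7ne^{-D^2}$ to the failure probability.

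A larger $D$ lowers the regret but raises $\Delta$ very quickly. One might suspect that this tradeoff comes from our method, or from the adversary. It is already present with independent parameters, one slice and one level.

**Theorem 2.** *Let the noise be Poisson or normal with $N_i=1$, let there be no other covariates, and let the $\theta_i$ be independent draws from a prior $G$ on $[0,1]$. There are absolute constants $\kappa,a_0>0$ such that the following hold for every method, randomized or not.*

*(a) For $n\ge a_0$ there are two priors, depending only on $n$, such that under one of them the expected regret to its Bayes posterior is at least $\kappa n\log\log n/\log n$.*

*(b) Let $a_0\le a\le n^{1/4}$, and suppose that for every $G$,*
$$\mathrm E_G\Big|\sum_{i=1}^n\big(1\{Q_i(\theta_i)\le\tfrac12\}-\tfrac12\big)\Big|\le a\sqrt n .$$
*Then under some $G$, the expected regret to the point mass at $1/2$ is at least $\kappa n\log\log a/\log a$.*

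Theorem 1 matches both parts. For fixed $|\mathcal A|$ and $|\mathcal H|$ and large $a\le n^{1/4}$, integrate over $\delta$ and take the largest $D$ for which the resulting bound on the expected calibration error is at most $a\sqrt n$. Then $D$ has order $\log a/\log\log a$, and the expected regret is $O(n\log\log a/\log a)$.

So calibration error $n^{1/2+\gamma}$ costs only a constant factor in minimax regret. Error $O(\sqrt n)$ is incompatible with vanishing average regret, while error $a_n\sqrt n$ is compatible with it whenever $a_n\to\infty$.

Muralidharan and Najmi expected second order calibration to extend to other known noise. For the guarantees studied here, we can say exactly when it does. Write $f_G=\int f_\theta\,dG(\theta)$.

**Theorem 3.** *Let $f_\theta$, $\theta\in[0,1]$, be any known family of densities, the same for all items, with $\theta\mapsto f_\theta$ continuous in $L^1$.*

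*(a) Suppose $f_G$ determines $G$. Then for every $\varepsilon>0$ there is a constant $M_\varepsilon$, depending only on $\varepsilon$ and the family, and a method for which (8) and (9) hold with both right sides replaced by $\varepsilon n+M_\varepsilon\sqrt{nL}$.*

*(b) Suppose $f_G=f_{G'}$ with $G\ne G'$. Then under independent draws from one of these priors, any given method has expected regret at least $n\|G-G'\|_2^2/4$ to that prior's Bayes posterior.*

Part (a) covers every continuous natural exponential family whose parameter space contains $[0,1]$. Part (b) rules out binomial noise with a fixed number of trials.

Finally, normal noise can itself supply the randomness.

**Theorem 4.** *Suppose the noise is normal and the slices depend only on $x$. Then a deterministic method satisfies Theorem 1, without the term $o_A$.*

## 5. Summary

Bounded parameters seen only through Poisson or normal noise can be given posteriors that are calibrated at almost the parametric rate. This holds against an adversary and on any finite list of slices, including slices selected by the response. The method randomizes each posterior until its coverage has an unbiased estimate, then uses those estimates to steer later posteriors. The resulting tradeoff between calibration and regret has the optimal order. For other noise that is continuous in total variation, identifiability decides whether both average errors can vanish.

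## Appendix A. Proofs

### A.1 One item with a known distribution

We first check the claims about $\zeta$. For odd $m$, $g(x)=\sin(m\arcsin x)/x$ is an even polynomial of degree $m-1$. So $J$ has degree $4(m-1)+1\le d$. We have $|g(x)|\le\min(m,1/|x|)$, and $|g(x)|\ge2m/\pi$ for $|x|\le1/m$. Hence $\int_{-1}^1|x|g^4\le2m^2$ and $\int_{-1}^1g^4\ge2m^3(2/\pi)^4$. This gives $\mathrm E|\zeta|\le2(\pi/2)^4/m\le1/D$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For every distribution $\Pi$ on $[0,1]$, some profile $c$ has $\int c_j\,d\Pi=u_j$ for all $j$, and*
$$\int S(c,\theta)\,d\Pi\le\int S(H,\theta)\,d\Pi+C_0/D\quad\text{for every posterior }H.$$

*Proof.* Let $\Pi'$ be the distribution proportional to $r\,d\Pi$, and let $\bar\theta$ be its mean. Let $F$ be the distribution function of $\theta'+\zeta'$, where $\theta'\sim\Pi'$ and $\zeta'$ is an independent copy of $\zeta$.

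On $[-1,2]$, $F(q)=\int J(q-\theta)\,d\Pi'$ is continuous and strictly increasing. By Markov's inequality and symmetry, $F(-1)\le1/(2D)$ and $F(2)\ge1-1/(2D)$. So for $0<j<D$ there is $q_j\in(-1,2)$ with $F(q_j)=u_j$. Put $k_j(\theta)=J(q_j-\theta)$, a nonincreasing polynomial on $[0,1]$, and put $k_0=0$, $k_D=1$. Define
$$R_j(\theta)=\Big(1-\frac2D\Big)\{k_j(\theta)-u_j\}+\frac{\min(u_j,1-u_j)}{D}(\bar\theta-\theta),\qquad c_j=u_j+rR_j .$$

*This is a profile.* We have $R_0=R_D=0$. For $0<j<D$, we have $|R_j|\le1$ and $R_j'\le-D^{-2}$, so (2) gives $c_j'\le r(\sigma-D^{-2})=0$. Also $R_j-R_{j-1}\ge-(1-2/D)/D-D^{-2}=-1/D+D^{-2}$. Since $r\le1$, this gives $c_j-c_{j-1}\ge D^{-2}$.

*It is calibrated.* By the choice of $q_j$ and $\bar\theta$, $\int R_j\,d\Pi'=0$. Hence $\int rR_j\,d\Pi=0$.

*It is accurate.* Let $Q$ be drawn from $c$. By (1), it is enough to show $\mathrm E\|Q-\Pi\|_1\le C/D$. Let $Q^\circ(z)=F(z+\zeta)$. Given $\zeta$, this is the distribution function of $\theta'+\zeta'-\zeta$, so
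$$\mathrm E\|Q^\circ-\Pi'\|_1\le\mathrm E|\zeta'-\zeta|\le2/D .$$
By (2), $\|\Pi'-\Pi\|_\infty\le C/D$.

Now fix $z$. At $u_j$, $j\ge1$, the distribution functions of the random variables $Q^\circ(z)$ and $Q(z)$ equal $k_j(z)$ and $c_j(z)$. These differ by at most $C/D$. Both functions are monotone and the grid has spacing $1/D$, so they are within $C/D$ in $L^1[0,1]$. That distance is the Wasserstein distance between the two laws. Therefore
$$\mathrm E|Q(z)-\Pi(z)|\le\mathrm E|Q^\circ(z)-\Pi(z)|+C/D,$$
and integrating over $z$ finishes the proof. ∎

### A.2 One item with an unknown parameter

**Lemma 2.** *With $C_1=2(C_0+3)$, a distribution satisfying (5) exists and can be chosen measurably.*

*Proof.* Fix the weights, $x_i$, and a non-outlier $y$. Consider the game in which we pick $c$ from the net, Nature picks $\theta\in[0,1]$, and we pay $\sum_k\pi_{ik}T_k$.

Suppose Nature announces a distribution $\Pi$. We answer with a net point $c$ within $1/n$ of the profile in Lemma 1. Moving to the net changes each $c_j(\theta)$, and $S(c,\theta)$, by at most $1/n$. So each coverage test has $\Pi$-mean at most $1/n$. By (2) and (4),
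$$\int r(\tilde\phi-C_1/D)\,d\Pi\le\frac{C_0}D+\frac1n+\frac3D-\frac{C_1}{2D}=\frac1n .$$
The slice indicators do not depend on $\theta$, so every test has mean at most $1/n$.

We have finitely many actions and the payoff is continuous in $\theta$. By the minimax theorem, one distribution on the net pays at most $1/n$ for all $\theta$. Rounding its probabilities to a fixed, sufficiently fine grid raises this to at most $2/n$. Take the first distribution on the grid that satisfies (5). ∎

**Lemma 3.** *For all $\theta\in[0,1]$, $\mathrm E_\theta w_{ik}(y)=\mathrm E_\theta\bar T_{ik}(\theta,y)$. Also $|w_{ik}|\le D^{CD}$.*

*Proof.* A polynomial of degree at most $d$ that is bounded by $C$ on $[0,1]$ has coefficients at most $C^d$. So $|h_l|\le C^d$.

For Poisson noise,
$$\theta^lf_\theta(y)=f_\theta(y+l)\,\frac{(y+l)!}{y!\,N^l}.$$
Multiply by $h_l(y)$ and sum over $y$ and $l$ to see that (6) is unbiased. Term $l$ of (6) vanishes unless $y\le D^2N+l$. Since $N\ge1$, it is at most $C^d(D^2+d)^d$ in absolute value.

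For normal noise, $\beta$ has $d$ continuous derivatives, is supported on $[-\sigma,\sigma]$, and has $\int|\beta^{(l)}|\le\{(d+2)/\sigma\}^l$. Integration by parts and the form of the normal density give
$$r(\theta)\theta^l=e^{-\sigma}(-1)^l\int\beta^{(l)}(v)e^{\theta v}\,dv,\qquad e^{\theta v}f_\theta(y)=f_\theta(y+v)\frac{f_0(y)}{f_0(y+v)} .$$
Multiply the first identity by $h_l(y)f_\theta(y)$, apply the second, and integrate over $y$. This shows that (7) is unbiased. For $|y|\le D^2N$ and $|v|\le\sigma$,
$$f_0(y)/f_0(y+v)=\exp\{(2yv+v^2)/(2N)\}\le e^2 .$$
So each term of (7) is at most $e^2C^d\{(d+2)D^2\}^d$ in absolute value. Since $d=57D$, the bound follows in both cases. ∎

### A.3 Proof of Theorem 1

Let $\mathcal F_i$ contain all earlier rounds together with $(x_i,\theta_i)$. Let
$$m_{ik}=\mathrm E\{\bar T_{ik}(\theta_i,y_i)\mid\mathcal F_i\}.$$
The next lemma allows biased estimates, which we need for Theorem 3.

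**Lemma 4.** *Suppose $|w_{ik}|\le M$ with $M\ge1$, and $|\mathrm E_\theta w_{ik}(y)-\mathrm E_\theta\bar T_{ik}(\theta,y)|\le b$ for all $i,k,\theta$. Then with probability at least $1-\delta/3$,*
$$\max_k\sum_{i=1}^n m_{ik}\le2bn+CM\sqrt{n\log(2K/\delta)} .$$

*Proof.* Write $W_{ik}=w_{ik}(y_i)$ and $W_i=\sum_k\pi_{ik}W_{ik}$. For any sequence of payoffs in $[-M,M]$, exponential weights with our $\lambda$ satisfies
$$\max_k\sum_iW_{ik}\le\sum_iW_i+M\sqrt{2n\log K}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By assumption, $\mathrm E(W_{ik}\mid\mathcal F_i)\ge m_{ik}-b$. Inequality (5) holds for every $\theta$ and $y$, so $\mathrm E(W_i\mid\mathcal F_i)\le2/n+b$. Apply the Azuma–Hoeffding inequality to these $K+1$ sequences and take a union bound. ∎

By Lemma 3 we can take $b=0$ and $M=D^{CD}$. Also $\log(2K/\delta)\le CDL$. So all the sums $\sum_im_{ik}$ are at most $D^{CD}\sqrt{nL}$. It remains to pass to the realized quantities.

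By (3), the variables
$$\pm1\{i\in A\}\big(1\{p_i\le u_j\}-u_j\big)$$
have conditional mean $m_{ik}$, for the matching coverage test $k$. By (4), the variables
$$1\{i\in A,\ y_i\text{ not an outlier}\}\big\{S(Q_i,\theta_i)-S(H(x_i,y_i),\theta_i)-(3+C_1)/D\big\}$$
have conditional mean at most $m_{ik}$, for the matching accuracy test. All are bounded by $C$. By Azuma–Hoeffding, all their sums are at most $D^{CD}\sqrt{nL}$, outside a further event of probability $\delta/3$.

Each outlier adds at most 1 to the regret, so (9) holds for the rivals and staircases. Every fixed posterior is within $2/D$ of a staircase in $L^1$, so their scores differ by at most $4/D$. This proves (9).

We have also proved (8) at the grid points. For $u=u_{j-1}+v/D$ with $v\in[0,1]$, put $Z_i=D(p_i-u_{j-1})$. Then
$$\begin{aligned}1\{p_i\le u\}-u={}&(1-v)\big(1\{p_i\le u_{j-1}\}-u_{j-1}\big)+v\big(1\{p_i\le u_j\}-u_j\big)\\&+1\{u_{j-1}<p_i\le u_j\}\big(1\{Z_i\le v\}-v\big).\end{aligned}$$
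Only the last term is new. Profiles are linear between grid points. So $Z_i$ is uniform, given $\mathcal F_i$ and the event that $i\in A$ and $u_{j-1}<p_i\le u_j$. The successive values selected by this event are therefore independent uniforms; extend them to a sequence of length $n$.

The Dvoretzky–Kiefer–Wolfowitz inequality and Etemadi's maximal inequality bound all partial sums of $1\{Z\le v\}-v$ along this sequence, uniformly in $v$. The bound is $C\sqrt{n\log(2D|\mathcal A|/\delta)}$, simultaneously for all $A$ and $j$, outside an event of probability $\delta/3$. This proves (8).

Finally, $\mathrm E_\theta e^{|y|/N}\le7$ in both families when $\theta\in[0,1]$ and $N\ge1$. Markov's inequality gives the outlier bound. ∎

### A.4 Proof of Theorem 2

We need a perturbation of the prior that moves mass across $1/2$ but barely changes the distribution of $y$.

**Lemma 5.** *For each $D\ge2$ there is a function $\psi$ on $[0,1]$ with $\int\psi=0$,*
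$$|\psi|\le1,\qquad\int|\psi|\le\frac2D,\qquad\int_0^{1/2}\psi\ge\frac1{12D},\qquad\int\frac{f_\psi^2}{f_{1/2}}\le\frac1{D!},$$
*where $f_\psi=\int f_\theta\,\psi(\theta)\,d\theta$ and $N=1$.*

*Proof.* Write $\theta=(1+\sin\alpha)/2$ with $|\alpha|\le\pi/2$. Define
$$\psi(\theta)=-\frac1D\sum_{|k|<D}\Big(1-\frac{|k|}D\Big)\sin\{(4D+2k)\alpha\}=-\frac{\Lambda(2\alpha)\sin(4D\alpha)}{D}.$$
Here $\Lambda$ is the Fejér kernel, which lies in $[0,D]$ and has mean 1. Since $d\theta=\frac12\cos\alpha\,d\alpha$, the first two bounds follow. For even $m>0$,
$$\int_0^{\pi/2}\sin(m\alpha)\cos\alpha\,d\alpha=\frac{m}{m^2-1}\ge\frac1m .$$
The frequencies in $\psi$ are below $6D$ and the Fejér coefficients sum to $D$. This gives the third bound.

Next, $\int(\theta-\frac12)^l\psi\,d\theta=0$ for $0\le l\le D$. For even $l$ this is by symmetry. For odd $l$, $\sin^l\alpha\cos\alpha$ is a combination of sines with even frequencies at most $D+1$. These are orthogonal on $[-\pi/2,\pi/2]$ to the sines in $\psi$.

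A direct calculation gives
$$\int\frac{f_\theta f_{\theta'}}{f_{1/2}}=\exp\{\rho(\theta-\tfrac12)(\theta'-\tfrac12)\}, \tag{10}$$
with $\rho=2$ for Poisson noise and $\rho=1$ for normal noise. Expanding the exponential,
$$\int\frac{f_\psi^2}{f_{1/2}}=\sum_{l>D}\frac{\rho^l}{l!}\Big\{\int(\theta-\tfrac12)^l\psi\Big\}^2\le\sum_{l>D}\frac{2^{-l}}{l!}\le\frac1{D!}.\qquad∎$$

*Proof of (a).* Let $\bar Q=n^{-1}\sum_iQ_i$, and let $\Pi_G(\cdot\mid y)$ be the Bayes posterior, whose mean over $y$ is $G$. By (1) and Jensen's inequality, the expected regret to it is
$$\sum_i\mathrm E_G\|Q_i-\Pi_G(\cdot\mid y_i)\|_2^2\ge n\|\mathrm E_G\bar Q-G\|_2^2. \tag{11}$$

Take the least $D$ with $\sqrt{D!}\ge6nD^2$, so $D$ has order $\log n/\log\log n$. Let $G_+$ and $G_-$ have densities $\psi^+/s$ and $\psi^-/s$, where $s=\frac12\int|\psi|$ lies in $[1/(12D),1/D]$. The function $G_+-G_-$ is $12D$-Lipschitz and is at least $1/12$ at $1/2$. So $\|G_+-G_-\|_2\ge1/(C\sqrt D)$.

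By Lemma 5 and Cauchy–Schwarz, the two laws of $(y_1,\dots,y_n)$ are within $6nD/\sqrt{D!}\le1/D$ in total variation. Hence $\|\mathrm E_{G_+}\bar Q-\mathrm E_{G_-}\bar Q\|_2\le1/D$. By the triangle inequality, for large $n$ the right side of (11) is at least $n/(CD)$ for one of the two priors. ∎

*Proof of (b).* Take the least $D$ with $\sqrt{D!}>1920\,aD$, so $D$ has order $\log a/\log\log a$. Put
$$G_0=(1-D^{-2})\,\delta_{1/2}+D^{-2}\,\mathrm{Uniform}[0,1],\qquad dG_1=dG_0+\tau\psi\,d\theta,$$
where $\tau=\min\{D^{-2},\sqrt{D!/n}/10\}$. Both are probability distributions. Since $f_{G_0}\ge f_{1/2}/2$, Lemma 5 gives $\chi^2(f_{G_1},f_{G_0})\le2\tau^2/D!\le1/(50n)$. So the two laws of the responses are within $1/4$ in total variation.

Condition on $y_1,\dots,y_{i-1}$ and all of the method's private randomness. Let $g_i(z)$ be the conditional probability that $Q_i(z)\le1/2$ when $y_i\sim f_z$. Let $\ell_i$ be the conditional mean of $S(Q_i,1/2)$ when $y_i\sim f_{1/2}$. Define
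$$B_G=\sum_i\int(g_i-\tfrac12)\,dG .$$
Under $G$, the calibration sum differs from $B_G$ by a martingale with variance at most $n/4$. So the hypothesis gives
$$\mathrm E_G|B_G|\le2a\sqrt n. \tag{12}$$

Suppose the expected regret under $G_0$ is at most $\eta n/D$, where $\eta=768^{-2}$. The point mass at $1/2$ has expected score at most $D^{-2}$, and $G_0$ puts at least half its mass at $1/2$. So for large $D$,
$$n^{-1}\sum_i\mathrm E_{G_0}\ell_i\le2(\eta/D+D^{-2})\le4\eta/D .$$

Let $e_i(z)=|g_i(z)-1\{z<1/2\}|$. This is the $f_z$-probability of an event on which $|Q_i(z)-1\{1/2\le z\}|\ge1/2$. By Cauchy–Schwarz and (10), $e_i(z)^2$ is at most twice the $f_{1/2}$-probability of the same event. Integrating over $z$ gives $\int e_i^2\le8\ell_i$. Since $\int\psi^2\le2/D$,
$$\mathrm E_{G_0}\,\frac1n\sum_i\int|\psi|e_i\le\sqrt{\frac2D}\sqrt{\frac{32\eta}D}=\frac1{96D}.$$
By Markov's inequality, with $G_0$-probability at least $3/4$,
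$$B_{G_1}-B_{G_0}=\tau\sum_i\int g_i\psi\ge\tau n\Big(\frac1{12D}-\frac1{24D}\Big)=\frac{\tau n}{24D}.$$
This event depends only on the responses and the private randomness. The minimum of their two laws gives it mass at least $3/4-1/4$. Therefore
$$\mathrm E_{G_0}|B_{G_0}|+\mathrm E_{G_1}|B_{G_1}|\ge\frac{\tau n}{48D}.$$
Together with (12), this gives
$$a\ge\min\Big\{\frac{\sqrt n}{192D^3},\ \frac{\sqrt{D!}}{1920D}\Big\}.$$
The second term exceeds $a$ by the choice of $D$. The first exceeds $a$ for large $a$, because $\sqrt n\ge a^2$. This contradiction shows that the regret exceeds $\eta n/D$. ∎

### A.5 Proof of Theorem 3

For (a), the functions $\theta\mapsto\mathrm E_\theta w(y)$ with $w$ bounded form a subspace of $C[0,1]$ that contains the constants. This subspace is dense. Otherwise a nonzero signed measure would annihilate it. That measure would have total mass zero, so it would be a multiple of some $G-G'$ with $G\ne G'$ and $f_G=f_{G'}$.

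Run the method with $r\equiv1$ and no outlier rule. For fixed $D$, the functions $\bar T_{ik}(\cdot,y)$ are bounded polynomials of bounded degree, so they share a Lipschitz constant. Also $\theta\mapsto f_\theta$ is uniformly continuous in $L^1$. So all possible functions $\theta\mapsto\mathrm E_\theta\bar T_{ik}(\theta,y)$ lie in one bounded equicontinuous family, which depends only on $D$ and the noise.

By the Arzelà–Ascoli theorem and density, there is a finite list of bounded functions $w$ whose means approximate every member of this family to within $1/D$. In Step 4, use the first $w$ on the list that does so. Lemma 4 applies with $b=1/D$ and with $M$ depending only on $D$ and the noise. The rest of the proof of Theorem 1 bounds both errors by $Cn/D+CM\sqrt{nDL}$. Take $D\ge C/\varepsilon$.

For (b), the responses have the same law under $G$ and $G'$, so $\mathrm E_G\bar Q=\mathrm E_{G'}\bar Q$. Apply (11) and the triangle inequality. ∎

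### A.6 Proof of Theorem 4

We use the monotone rearrangement argument of Karlin and Rubin (1956). The weights and the distributions $\mu_{i,y}$ are deterministic functions of the observed data, so we can compute them without drawing anything.

Fix a round and condition on the past and $x_i$. Let $Q$ be the posterior that the randomized method would report. Write $\mathrm P_z$ for probability over $y\sim f_z$ and that method's draws, and $F_z$ for the distribution function of $f_z$. Put $\Gamma(u\mid z)=\mathrm P_z(Q(z)\le u)$. This is strictly increasing in $u$ and linear between grid points. We report $Q^*$, defined by
$$\Gamma\big(Q^*(z)\mid z\big)=1-F_z(y).$$

The event $\{Q^*(z)\le u\}$ is an upper half-line in $y$. It has the same $\mathrm P_z$-probability as $\{Q(z)\le u\}$. By the Neyman–Pearson lemma,
$$\mathrm P_\theta(Q^*(z)\le u)\ge\mathrm P_\theta(Q(z)\le u)\quad\text{for }\theta>z, \tag{13}$$
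and the reverse inequality holds for $\theta<z$.

For $z<z'$, this gives
$$\mathrm P_{z'}(Q^*(z')\le u)=\mathrm P_{z'}(Q(z')\le u)\le\mathrm P_{z'}(Q(z)\le u)\le\mathrm P_{z'}(Q^*(z)\le u).$$
So the half-lines are nested, and $Q^*$ is nondecreasing. Next,
$$S(Q,\theta)=2\int_0^1\!\!\int_0^1\big[u\,1\{Q(z)>u,\ \theta>z\}+(1-u)\,1\{Q(z)\le u,\ \theta\le z\}\big]\,du\,dz .$$
By (13) and its reverse, $\mathrm E_\theta S(Q^*,\theta)\le\mathrm E_\theta S(Q,\theta)$.

Thus, given $\mathcal F_i$, $Q_i^*(\theta_i)$ has the same law as $Q_i(\theta_i)$, and $Q_i^*$ has no larger expected score. Slice membership is determined by $\mathcal F_i$. The conditional mean coverage errors are therefore still $m_{ik}$. The conditional mean regret on $A$ is at most
$$m_{ik}+1\{i\in A\}\big\{(3+C_1)/D+7e^{-D^2}\big\}.$$
Lemma 4 is unchanged, and the concentration arguments of Section A.3 finish the proof. ∎
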